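\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{invariant}{Invariant}
\newcommand{\rst}{r^*}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Euclidean $k$-Center over Sliding Windows\\ in Little More Than the Space of $k$ Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Points of $\{1,\dots,\Delta\}^d$ arrive in a stream, and we must maintain $k$ centers and a radius such that the $k$ balls cover the last $N$ points. Writing down $k$ points takes $kd\log\Delta$ bits.

Kim~\cite{kim} solves this problem within a constant factor by storing $O(k)$ points for each scale of distances, which amounts to $O(kd\log^2\Delta)$ bits of coordinates. Later algorithms improve the factor and still store separate points for each scale. We ask how much information all the scales hold together.

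We show that they hold only as much as $O(k)$ points, apart from arrival times. For every constant factor $c\ge6$, the deterministic space complexity is $\Theta(k\log\Delta\,(d+\log N))$ bits. Our main result determines the next term: for high dimension, a large grid and a long window, the space complexity is
\[
\bigl(1+\Theta(1/c)\bigr)\,kd\log\Delta \quad\text{bits}.
\]
The term $1/c$ is absent in insertion-only streams, so it is the price of expiration. In contrast, maintaining a coreset of actual window points requires $\Omega(kd\log^2\Delta)$ bits for $k\ge2$.
\end{abstract}

\section{Introduction and problem statement}

The Euclidean $k$-center problem asks for $k$ balls of a common radius, as small as possible, that cover a given point set. In the sliding window model this set consists of the last $N$ points of a stream, and the algorithm has too little memory to keep them. When an old point expires, the optimal radius may fall by a large factor. The standard response is to run one copy of a fixed parameter algorithm for every scale of distances. This multiplies the memory by $\log\alpha$, where $\alpha$ is the ratio of the largest to the smallest positive distance.

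Kim~\cite{kim} made two observations about this scheme. First, the copies at all very small scales can share a single state, and so can those at all very large scales. This is why his algorithms need no bound on $\alpha$. Second, for $k=1$ and a constant factor, the difficulty lies in the radius. The newest point is always a center within factor $2$ of optimal, and the other stored points serve to tell how large the ball must be.

These observations suggest a question. \emph{How much do the copies at the intermediate scales share, and how much memory does a guaranteed radius cost beyond the $k$ centers themselves?} A count of stored points cannot detect such sharing, so we take points from the grid $\{1,\dots,\Delta\}^d$ and count bits. We find that in high dimension the extra cost at approximation factor $c$ is only a $\Theta(1/c)$ fraction of the size of the centers.

\subsection{Previous Work}

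\textbf{The $k$-center problem in insertion-only streams}.
The doubling algorithm of Charikar et al.~\cite{ccfm} has factor $8$. Between arrivals it keeps $k$ input points and one radius, that is, $kd\log\Delta+O(\log(d\Delta))$ bits. McCutchen and Khuller~\cite{mk} and Guha~\cite{guha} reach $2+\eps$ with $O((k/\eps)\log(1/\eps))$ points.\\
\textbf{The $k$-center problem in sliding windows}.
Cohen-Addad et al.~\cite{css} obtained factor $6+\eps$ in any metric with $O((k/\eps)\log\alpha)$ points. With the same number of points, Kim~\cite{kim} obtained $2+2\sqrt3+\eps$ in Euclidean space, and $3+\eps$ for $k=1$. Pellizzoni et al.~\cite{ppp} also adapt to an unknown $\alpha$. Giliberti et al.\ recently reached $4+\eps$ in any metric with $O((k^2/\eps)\log\alpha)$ points~\cite{ghm-k}, and the optimal factor $2/\sqrt e+\eps$ for the Euclidean $1$-center with $(1/\eps)^{O(1/\eps)}d\log\alpha$ real numbers~\cite{ghm-ball}. All these bounds contain the factor $\log\alpha$, which is $\Theta(\log\Delta)$ in the worst case on our grid.\\
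\textbf{Bounds in bits}.
As Blank et al.~\cite{blank} note, lower bounds in this area usually count stored points. Feigenbaum et al.~\cite{fkz} do count bits, for the diameter in dimension one and two. Their upper bound is linear in $\log\alpha$, and they prove a lower bound of order $\log\alpha\log N$. De Berg et al.~\cite{bmz} give a storage lower bound for $k$-center with outliers on the line. For factors below $2/\sqrt e$, $N^{\Omega(1)}$ bits are needed in high dimension~\cite{ghm-ball}.

Writing a point as a rounded offset from another point is a known technique. Indyk and Wagner~\cite{iw} apply it across scales to compress a static point set. Wang et al.~\cite{wwxz} store streaming clustering coresets as offsets from $k$ centers. Our encodings use the same idea.

\subsection{Detailed Comparison with~\cite{kim} and~\cite{ghm-k}}

Our first algorithm runs the fixed parameter algorithms of~\cite{kim} or~\cite{ghm-k} as black boxes. It keeps their approximation factors and reduces the worst-case number of bits spent on coordinates by a factor of order $\log\Delta$. The centers it returns are rounded points, whereas the coreset of~\cite{kim} and the centers of~\cite{ghm-k} are points of the window. We prove that this difference is unavoidable.

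Our second algorithm builds on the active centers of~\cite{css,kim}. To control the leading constant of the space, it keeps at most $k$ balls per scale, takes their centers from an economical covering of $\R^d$, and lets different scales prune each other.

\subsection{Our Contribution}

In Section~\ref{sec:compress} we store all scales together. For fixed $\eps$, we obtain a $(2+2\sqrt3+\eps)$-approximation in $O(k\log\Delta\,(d+w))$ bits, where $w$ is the length of a time stamp or pointer. For $d\ge w$ this is the space of $O(k)$ points. Likewise, factor $3+\eps$ for $k=1$ takes the space of $O(1)$ points, and factor $4+\eps$ that of $O(k^2)$ points. These algorithms run in polynomial time, and the bounds include their working memory.

In Section~\ref{sec:succinct} we give a $c$-approximation that keeps $(1+O(1/c))\,kd\log\Delta$ bits between arrivals, up to lower order terms. This result concerns space only; the algorithm is not efficient.

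In Section~\ref{sec:lower} we prove the matching lower bound $(1+\Omega(1/c))\,kd\log\Delta$. It holds for every deterministic algorithm, even one that reports only the radius. We show that such an algorithm implicitly commits itself to a ball at every scale, and that each commitment costs $\Omega(d/c)$ bits per cluster. Theorem~\ref{thm:main} combines the two bounds.

In Section~\ref{sec:low} we show that the space for time stamps is also necessary, and that coresets of window points cannot be compressed. We do not treat randomized algorithms.

\section{Preliminaries}

The stream is $p_1,p_2,\dots\in\{1,\dots,\Delta\}^d$, where $\Delta\ge\max(d,2)$. At time $n$, the point $p_i$ is \emph{alive} if $n_0<i\le n$, where $n_0=\max(0,n-N)$. The alive points form the window, and $\rst$ is its optimal $k$-center radius, with centers anywhere in $\R^d$. If $k+1$ points are pairwise more than $2r$ apart, every set containing them has $k$-center radius greater than $r$.

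A \emph{$c$-approximation} reports, at every time, at most $k$ centers and a radius $R\le c\rst$ such that the balls cover the window. A \emph{$c$-estimator} reports only a number $R$ with $\rst\le R\le c\rst$. All algorithms are deterministic. An algorithm \emph{keeps $S$ bits} if, for each $n$, it has at most $2^S$ possible states between the arrivals of $p_n$ and $p_{n+1}$. In the lower bounds it may also know $n$ for free.

Logarithms have base $2$, $|x|$ is the Euclidean norm, and $w=\log(2kdN\log\Delta)$. We use three standard facts.

\begin{lemma}\label{lem:offset}
Let $R\ge h\sqrt d>0$. Given $y\in\R^d$, a point $x\in h\Z^d$ with $|x-y|\le R$ can be encoded in $O(d\log(2R/(h\sqrt d)))$ bits. Encoding and decoding take $O(d)$ operations.
\end{lemma}
\begin{proof}
Round $y$ to $y'\in h\Z^d$. The integer vector $z=(x-y')/h$ has $\sum_i|z_i|\le2\sqrt dR/h$. Write each $z_i$ in a prefix-free code of length $O(\log(2+|z_i|))$, and use the concavity of the logarithm.\qed
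\end{proof}

\begin{lemma}\label{lem:net}
There are a set $\Lambda\subset\R^d$ and a number $\kappa=O(d^5)$ such that every point of $\R^d$ is within distance $1$ of $\Lambda$, and every ball of radius $\theta\ge1$ contains at most $\kappa\theta^d$ points of $\Lambda$.
\end{lemma}
\begin{proof}
Erd\H{o}s and Rogers~\cite{er} cover $\R^d$ by unit balls so that each point lies in $O(d\log 2d)$ of them. Let $\Lambda$ be the set of their centers. Every unit ball then contains $O(d\log 2d)$ points of $\Lambda$. By Rogers~\cite{rogers}, a ball of radius $\theta\ge1$ can be covered by $O(d^{5/2}\theta^d)$ unit balls. Both results are stated for large $d$. For bounded $d$, any maximal $1$-separated set has the required properties.\qed
\end{proof}

\begin{lemma}[see Lemma 2.1 of~\cite{ghm-ball}]\label{lem:meb}
The center of the smallest enclosing ball of a finite set lies in its convex hull. If finite sets $Z\supseteq Z'\ne\emptyset$ have smallest enclosing balls with centers $\mu,\mu'$ and radii $R,R'$, then $|\mu-\mu'|^2\le R^2-R'^2$.
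\end{lemma}

\section{The $k$-Center Problem in the Space of $O(k)$ Points}
\label{sec:compress}

We first specify the black box. A \emph{$(\beta,s)$-test}, with $s\ge k$, is given a parameter $r$ and reads a stream in $\R^d$. It holds at most $s$ of the points it has read, alive or not, and $O(sw)$ other bits. On a query it either rejects or returns at most $k$ centers whose balls of radius $\beta r$ cover its window. It never rejects a window whose $k$-center radius is at most $r$.

The following tests are known. Here and below, we store arrival times as ages capped at $N$, together with their relative order.
\begin{itemize}
\item For $k=1$, \textit{Diameter}$(2r)$ of~\cite{kim} is a $(3,O(1))$-test.
\item \textit{4kCoreSet}$(r)$ of~\cite{kim}, followed by a greedy cover of its coreset with balls of radius $2r$, is a $(2+2\sqrt3,O(k))$-test.
\item Algorithm 1 of~\cite{ghm-k} is a $(4,O(k^2))$-test.
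\end{itemize}

\textbf{Leaders.}
To \emph{round a point to accuracy $\delta$}, move it to a nearest point of $h\Z^d$, where $h$ is the largest power of two with $h\sqrt d\le\delta$. The point moves by at most $\delta$.

We use levels $j=0,\dots,J$, where $J=\lceil\log(\Delta\sqrt d)\rceil$. Each level cuts the stream into phases. If an arriving point is farther than $3\cdot2^j$ from all leaders of the current phase, its rounding to accuracy $2^j$ becomes a \emph{leader}. If the phase already has $k$ leaders, this point starts a new phase and supplies its first leader.

Let $T_j$ be the suffix of the stream formed by the last two phases, or by the only phase, and let $L_j$ be its at most $2k$ leaders. Every point of $T_j$ is within $3\cdot2^j$ of $L_j$, and every point of $L_j$ is within $2^j$ of $T_j$.

\textbf{Estimates.}
Let $0<\eps\le1$. The estimates are $r=(1+\eps)^i/2$ for $i=0,1,\dots$, up to the first that is at least $\Delta\sqrt d/2$. An estimate $r$ belongs to the lowest level $j$ with $2^j\ge r$, so $2^j\le2r$. At the start of every phase of this level, we start a copy of the test with parameter $(1+\eps)r$ and run it for two phases. It receives the points rounded to accuracy $\eps r$.

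We also keep the $k+1$ most recent distinct points and their ages. They detect and solve the case $\rst=0$. Otherwise we take the smallest estimate $r$ such that $T_j$ contains the window and the older copy does not reject. We return the centers of that copy, with radius $(\beta(1+\eps)+\eps)r$.

\begin{lemma}\label{lem:correct}
The returned balls cover the window, and their radius is at most $(\beta(1+\eps)+\eps)(1+\eps)\rst$.
\end{lemma}
\begin{proof}
The older copy has read all of $T_j$, so its window is the rounded window. This gives the covering. If $\rst>0$ then $\rst\ge1/2$, so some estimate satisfies $\rst\le r\le(1+\eps)\rst$. We show that this estimate qualifies.

If its suffix $T_j$ did not contain the window, the window would contain the whole previous phase and the first point of the current one. These include $k+1$ points that are pairwise more than $2\cdot2^j$ apart, contradicting $\rst\le2^j$. Moreover, the rounded window has radius at most $(1+\eps)r$, so the copy does not reject.\qed
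\end{proof}

The phases of different levels are unrelated, and $T_j$ need not be contained in $T_{j+1}$. But all the $T_j$ are suffixes, so they are ordered by inclusion. This is enough to compress them.

\begin{lemma}\label{lem:leaders}
The sets $L_0,\dots,L_J$ can be stored in $O(k\log\Delta\,(d+w))$ bits. They can be decoded in the order $L_J,\dots,L_0$ with $O(kdJ)$ operations, while holding $O(k)$ points in full.
\end{lemma}
\begin{proof}
Call $j$ a \emph{record} if $T_j$ is strictly longer than $T_i$ for every $i<j$. We write the leaders of the highest record in full, using $O(kd\log\Delta)$ bits. Every other leader is written as a pointer and an offset, by Lemma~\ref{lem:offset}.

Let $j$ be a record and $j'$ the next higher record. Then $T_j\subseteq T_{j'}$, so each leader in $L_j$ is within $4\cdot2^{j'}$ of $L_{j'}$. It takes $O(d(j'-j)+w)$ bits. The differences $j'-j$ sum to at most $J$.

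Let $j$ be any other level and $i$ the highest record below it. Then $T_j\subseteq T_i$, so each leader in $L_j$ is within $4\cdot2^j$ of $L_i$. It takes $O(d+w)$ bits.

To decode, go through the records downwards. After decoding a record, list the non-records that refer to it, in decreasing order, and then the record itself.\qed
\end{proof}

\begin{theorem}\label{thm:compress}
A $(\beta,s)$-test with constant $\beta$ yields a $(\beta+\eps)$-approximation that uses
\[
O\Bigl(\frac s\eps\,\log\Delta\,\Bigl(d\log\frac2\eps+w\Bigr)\Bigr)
\]
bits, including working memory. An arrival costs $O(\eps^{-1}\log\Delta)$ updates of the test and $O(\eps^{-1}sd\log\Delta)$ further operations.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:correct} gives the factor, after scaling $\eps$ by a constant. There are $O(\eps^{-1}\log\Delta)$ copies. A point held by a copy for the estimate $r$ is a rounded point of $T_j$, so it is within $7r$ of $L_j$. By Lemma~\ref{lem:offset} it takes $O(d\log(2/\eps)+w)$ bits. Together with Lemma~\ref{lem:leaders}, this bounds the length of the code.

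When a point arrives, one decoding pass finds the levels that gain a leader or start a phase. This determines the new records. We then write the new code from the top level down, using two decoders of the old code that update each set as they read it. One decoder visits every level $j$. The other runs ahead to the highest new record that is at most $j$, and we also retain the new record before that one. Thus $L_j$ and the set it refers to are both available. At each level we decode, update and encode the copies one at a time. Only $O(s)$ points are held in full at any moment.\qed
\end{proof}

\section{The $k$-Center Problem in the Space of $(1+O(1/c))k$ Points}
\label{sec:succinct}

Let $B=512$, and write $c=7B(\lambda+2)$. We assume $\lambda\ge B$, that is, $c\ge c_0:=7B(B+2)$. We have not optimized the constants. Put
\[
\rho_j=B^j/16,\qquad r_j=\rho_j/(\lambda+2),\qquad \Lambda_j=\lambda r_j\Lambda ,
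\]
where $\Lambda$ is the set of Lemma~\ref{lem:net}. The levels are now $j=0,\dots,J$, where $J$ is the smallest integer with $r_J\ge\Delta\sqrt d$.

Level $j$ holds \emph{anchors}, which are points of $\Lambda_j$. The \emph{ball} of such an anchor is centered at it and has radius $\rho_j$. An anchor $a$ is either active or retired, and it has a \emph{stamp} $t(a)$, the last time at which a point was assigned to it. The point that created it is its \emph{founder}, which we do not store. The level also holds the start time $f_j$ of its current phase and a threshold $\tau_j$. It is responsible for the points $p_i$ with $i>\tau_j$. Initially there are no anchors, $f_j=1$ and $\tau_j=0$.

The radius $\rho_j$ exceeds the covering radius $\lambda r_j$ only by the factor $1+2/\lambda$. This margin keeps founders apart, and it is the source of the term $1/c$.

\begin{algorithm}[ht]
\caption{Processing the point $p_n$}\label{alg:anchors}
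\begin{algorithmic}[1]
\For{$j=0,\dots,J$} \Call{Insert}{$j$}\EndFor
\State \Call{Raise}{$J,n_0$}\label{l:expire}
\While{for some $j$ there are $k+1$ anchors, of any levels, whose stamps exceed $\tau_j$ and whose balls are pairwise more than $2r_j$ apart}\label{l:loop}
  \State \Call{Raise}{$j$, the smallest of these stamps}\label{l:prune}
\EndWhile
\Procedure{Raise}{$j,t$}
  \For{$i=0,\dots,j$}
    \State $\tau_i\gets\max(\tau_i,t)$; delete the anchors of level $i$ with stamp at most $\tau_i$
  \EndFor
\EndProcedure
\Procedure{Insert}{$j$}\Comment{all anchors below are those of level $j$}
  \If{$p_n$ lies in the ball of some active anchor}
    \State set the stamp of one such anchor to $n$; \Return
  \EndIf
  \If{there are $k$ active anchors}
    \State \Call{Raise}{$j,f_j$}; $f_j\gets n$; retire all anchors\label{l:phase}
    \State scan them by decreasing stamp, deleting each that is within $3\rho_j$ of one already kept\label{l:thin}
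  \EndIf
  \State create an active anchor $a\in\Lambda_j$ with $|a-p_n|\le\lambda r_j$ and $t(a)=n$
  \State delete the retired anchors within $3\rho_j$ of $a$\label{l:absorb}
  \If{there are $k+1$ anchors}
    \State \Call{Raise}{$j$, their smallest stamp}\label{l:overflow}
  \EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:anchors} gives the update. Its loop ends, because each iteration increases a threshold. We prove two invariants.

\begin{invariant}\label{inv:anchors}
After each update, every level $j$ satisfies the following.\\
a) It has at most $k$ anchors. Each anchor $a$ has $t(a)>\tau_j$ and $|a-p_{t(a)}|\le\rho_j$.\\
b) The founders of the active anchors arrived at time $f_j$ or later and are pairwise more than $2r_j$ apart. A retired anchor has a stamp smaller than $f_j$ and is more than $3\rho_j$ from every other anchor of the level.\\
c) For every $i$ with $\tau_j<i\le n$, some anchor $a$ has $t(a)\ge i$ and $|a-p_i|\le7\rho_j$.
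\end{invariant}
\begin{proof}
Part a) follows from line~\ref{l:overflow} and the way stamps are set. For b), a new founder is more than $(\lambda+2)r_j$ from every active anchor, and each of these is within $\lambda r_j$ of its own founder. Lines~\ref{l:thin} and~\ref{l:absorb} keep the retired anchors separated.

For c) we maintain a stronger statement. If $i\ge f_j$, then $a$ can be chosen active and within $\rho_j$ of $p_i$. If $i<f_j$, then $a$ can be chosen either retired and within $4\rho_j$, or active and within $7\rho_j$.

An anchor deleted by \textsc{Raise} serves no $i>\tau_j$. After line~\ref{l:phase}, the only earlier points that still need an anchor belong to the phase just ended, and they are within $\rho_j$ of their anchors. Line~\ref{l:thin} replaces such an anchor by a kept one with a larger stamp, which increases the distance to at most $4\rho_j$. Line~\ref{l:absorb} replaces a retired anchor by an active one with stamp $n$, which increases the distance to at most $7\rho_j$.\qed
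\end{proof}

\begin{invariant}\label{inv:thresholds}
After each update, $n>\tau_0\ge\dots\ge\tau_J\ge n_0$. If $\tau_j>n_0$, then $\{p_{\tau_j},\dots,p_n\}$ has $k$-center radius greater than $r_j$.
\end{invariant}
\begin{proof}
It suffices to find, for each call \textsc{Raise}$(j,t)$ outside line~\ref{l:expire}, $k+1$ points among $p_t,\dots,p_n$ that are pairwise more than $2r_j$ apart. In line~\ref{l:prune}, take the points $p_{t(a)}$. In line~\ref{l:phase}, take the $k$ founders and $p_n$.

In line~\ref{l:overflow} at most $k$ anchors are active, so the smallest stamp $t$ belongs to a retired anchor and $t<f_j$. Take the founders of the active anchors and the points $p_{t(a)}$ of the retired ones. Each lies in the ball of its anchor. By Invariant~\ref{inv:anchors}b), two founders are more than $2r_j$ apart, and any other pair is more than $\rho_j>2r_j$ apart.\qed
\end{proof}

\begin{lemma}\label{lem:query}
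The state of Algorithm~\ref{alg:anchors} determines a $c$-approximation.
\end{lemma}
\begin{proof}
Take the lowest level $j$ with $\tau_j=n_0$. It exists because $\rst\le r_J$. The balls of radius $7\rho_j$ around its anchors cover the window. If $j>0$, then $\rst>r_{j-1}$ by Invariant~\ref{inv:thresholds}, and $7\rho_j=cr_{j-1}$.

If $j=0$, every alive point is within $8\rho_0<1$ of a point $p_{t(a)}$, and hence equals it. The point $p_{t(a)}$ is the grid point nearest to $a$. We return these grid points with radius $0$.\qed
\end{proof}

We now encode the state after an update. For an alive point $p_i$, let $b(i)$ be the lowest level $j$ with $i>\tau_j$. This function is non-increasing in $i$. An anchor $a$ of level $j$ has $b(t(a))\le j$, and we call it a \emph{base anchor} if equality holds.

\begin{lemma}\label{lem:base}
Every alive point $p_i$ is within $9\rho_{b(i)}$ of a base anchor.
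\end{lemma}
\begin{proof}
We use induction on $j=b(i)$. Let $a$ be the anchor of level $j$ given by Invariant~\ref{inv:anchors}c). If it is a base anchor, we are done. Otherwise $b(t(a))<j$, so $p_{t(a)}$ is within $9\rho_{j-1}$ of a base anchor. Then $p_i$ is within $8\rho_j+9\rho_{j-1}\le9\rho_j$ of that base anchor.\qed
\end{proof}

List the base anchors as $x_1,x_2,\dots$, with levels $b_1\le b_2\le\cdots$. For $u>1$, let $e_u$ be the smallest integer $e\ge b_u$ such that $x_u$ is within $16\rho_e$ of one of $x_1,\dots,x_{u-1}$. Any two anchors are within $3\rho_J$ of each other, so $e_u\le J$. Put $e_1=J+1$. Call $x_u$ \emph{isolated} if $e_u>b_u$. By the minimality of $e_v$,
\begin{equation}\label{eq:sep}
|x_u-x_v|>16\rho_{e_v-1}\qquad\text{if $u<v$ and $x_v$ is isolated.}
\end{equation}
Let $m_j$ be the number of $u$ with $b_u\le j<e_u$, and let $F=\sum_{j=0}^J(k-m_j)$. Then
\begin{equation}\label{eq:sum}
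\sum_u(e_u-b_u)=k(J+1)-F .
\end{equation}

An isolated anchor will cost $d(e_u-b_u)\log B+O(d)$ bits. There may be of the order of $kJ$ such anchors, so the terms $O(d)$ could change the leading constant. The next lemma shows that the saving $F$ in~\eqref{eq:sum} pays for them.

\begin{lemma}\label{lem:isolated}
At most $F+1$ anchors are isolated.
\end{lemma}
\begin{proof}
Fix $j\le J$ and consider the isolated anchors with $b_u\le j\le e_u$. Their stamps exceed $\tau_{b_u}\ge\tau_j$. For two of them, with $u<v$, both levels are at most $e_v-1$. By~\eqref{eq:sep}, the distance between their balls exceeds $14\rho_{e_v-1}\ge14\rho_j/B>2r_j$, where we used $\lambda\ge B$. Since the loop in line~\ref{l:loop} has ended, there are at most $k$ such anchors. Hence at most $k-m_j$ isolated anchors have $e_u=j$. Sum over $j$, and add $x_1$.\qed
\end{proof}

\begin{lemma}\label{lem:product}
One can assign to every anchor $a$ a reference point and a number $\theta(a)\ge1$, taken from a fixed list of $O(J)$ values, with the following properties. The reference of $x_1$ is $(1,\dots,1)$, that of any other $x_u$ is an earlier base anchor, and that of a non-base anchor is a base anchor. An anchor $a$ of level $j$ is within $\theta(a)\rho_j$ of its reference. Finally,
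\[
\prod_a\theta(a)\le32\,B^{k(J+1)} .
\]
\end{lemma}
\begin{proof}
For base anchors put $\theta(x_u)=16B^{e_u-b_u}$. The definition of $e_u$ provides the reference for $u>1$, and $x_1$ is within $2\rho_J$ of $(1,\dots,1)$.

For each isolated $x_u$ we choose a \emph{track}, with one anchor at every level $j$ satisfying $b_u\le j<e_u$. At level $b_u$ it is $x_u$. At a higher level it is an anchor given by Invariant~\ref{inv:anchors}c) for $i=t(x_u)$. In both cases it is within $8\rho_j$ of $x_u$. By~\eqref{eq:sep}, different tracks are disjoint. Thus level $j$ has exactly $m_j$ anchors on tracks, and in total at most $F$ anchors lie on no track.

Let $a$ be on the track of $x_u$ at a level $j>b_u$. Since $t(a)\ge t(x_u)$, we have $b(t(a))\le b_u$. So $a$ is not a base anchor, and by Lemma~\ref{lem:base} it is within $\rho_j+9\rho_{b_u}$ of one. Put $\theta(a)=1+9B^{b_u-j}$. The product over the whole track is at most
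\[
16B^{e_u-b_u}\exp\bigl(9/(B-1)\bigr)\le32B^{e_u-b_u}.
\]

A base anchor on no track is not isolated and has $\theta=16$. A non-base anchor of level $j$ on no track is within $\rho_j+9\rho_{j-1}$ of a base anchor, and we also give it $\theta=16$. By~\eqref{eq:sum} and Lemma~\ref{lem:isolated}, the total product is at most
\[
B^{k(J+1)-F}\cdot32^{F+1}\cdot16^F=32B^{k(J+1)},
\]
because $B=32\cdot16$.\qed
\end{proof}

\begin{theorem}\label{thm:succinct}
For $c_0\le c\le\Delta$, there is a $c$-approximation that keeps
\[
\bigl(1+O(1/c)\bigr)\,kd\log\Delta+O\bigl(kd\log(cd)+kw\log\Delta\bigr)
\]
bits.
\end{theorem}
\begin{proof}
We store $\tau_j$ and $f_j$ as ages capped at $N$. The cap is harmless, since a call \textsc{Raise}$(j,f_j)$ with $f_j\le\tau_J$ does nothing.

We list the base anchors in order, and then the others. The level, status, stamp, reference and value $\theta$ of an anchor take $O(w)$ bits. We specify its position by its rank among the points of $\Lambda_j$ within $\theta\rho_j$ of the reference. By Lemma~\ref{lem:net} there are at most $\kappa(\theta(1+2/\lambda))^d$ such points, so the rank takes $d\log\theta+3d/\lambda+O(w)$ bits.

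There are at most $k(J+1)$ anchors. By Lemma~\ref{lem:product}, the total is at most
\[
5d+kd(J+1)\log B+k(J+1)\bigl(3d/\lambda+O(w)\bigr).
\]
It remains to note that $(J+1)\log B\le\log\Delta+O(\log(cd))$, $J=O(\log\Delta)$ and $\lambda=\Theta(c)$.\qed
\end{proof}

\section{A Matching Lower Bound}
\label{sec:lower}

Algorithm~\ref{alg:anchors} pays for the margins of its balls. An arbitrary algorithm has no balls, so we first extract them from its behavior. We then use the Brunn--Minkowski inequality to show that their margins cost memory. Volume growth is used in a similar way in lower bounds for sparse partitions of $\R^d$~\cite{filtser}.

Fix a $c$-estimator that keeps $S$ bits, and an integer $m\ge1$ with
\begin{equation}\label{eq:m}
2^m\le\frac{\Delta}{32k\sqrt d}\qquad\text{and}\qquad N\ge2k(137c)^{2m}.
\end{equation}

\textbf{Rounds.}
Let $L=\lfloor\Delta/(2k)\rfloor\ge\Delta/(4k)$, and let
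\[
X_i=\{(2i-2)L+1,\dots,(2i-1)L\}^d,\qquad X=X_1\times\dots\times X_k .
\]
Any two of the boxes $X_i$ are farther apart than their diameter. For $x=(x^1,\dots,x^k)\in\R^{kd}$ put $\|x\|=\max_i|x^i|$, and let $K$ be the unit ball of this norm.

Our streams consist of \emph{rounds}. The round $x\in X$ inserts $x^1,\dots,x^k$. Let $W(s)$ be the window of length $N$ that begins with the $s$-th round. It contains $N'=\lfloor N/k\rfloor$ complete rounds. If all rounds that meet $W(s)$ lie in $x+\gamma K$, its radius is at most $\gamma$. If $W(s)$ contains complete rounds $x$ and $y$, it has $k+1$ points at pairwise distance at least $\|x-y\|$, so its radius is at least $\|x-y\|/2$.

Put
\[
\gamma_j=2^{j+1}\sqrt d,\qquad\eta=1/68,\qquad q=\lfloor4c^2/\eta^2\rfloor,\qquad\ell_j=(q+2)^j .
\]
By~\eqref{eq:m}, $\gamma_m\le L/4$ and $\ell_m\le(137c)^{2m}<N'$. A hard stream has stages $j=m,m-1,\dots,0$. Stage $j$ begins with a round $x_j$, whose number is $s_j$. Stage $0$ consists of this round only.

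\textbf{Safe regions.}
Let $j\ge1$, and suppose that $t$ rounds have been played, where $s_j\le t<N'$. Call $y\in X$ \emph{$j$-safe} if the stream can be continued by rounds so that round $s_j+N'-1$ is $y$ and the algorithm reports at most $c\gamma_j$ for $W(s_j)$. The set $Z_j$ of $j$-safe points has the following properties.
\begin{itemize}
\item It is determined by $j$, $s_j$, $t$ and the current state.
\item It can only shrink when a further round is played.
\item It is contained in $x_j+2c\gamma_jK$, because $W(s_j)$ contains the rounds $x_j$ and $y$.
\item It is non-empty if rounds $s_j,\dots,t$ lie in $x_j+\gamma_jK$, because we can continue by repeating $x_j$.
\end{itemize}
Project a non-empty $Z_j$ to each of the $k$ factors, and take the smallest enclosing ball of each projection. The \emph{center} of $Z_j$ is the $k$-tuple of their centers, and its \emph{potential} is the sum of their squared radii. The potential is at most $4kc^2\gamma_j^2$. By Lemma~\ref{lem:meb}, the center lies in $x_j+2c\gamma_jK$.

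\textbf{One stage.}
A \emph{detour} in stage $j\ge1$ is a sequence of at most $\ell_{j-1}$ rounds from $X\cap(x_j+\gamma_jK)$ that lowers the potential of $Z_j$ by more than $k\eta^2\gamma_j^2$. After the round $x_j$, we play detours for as long as one exists. This happens at most $q$ times, and then the stage ends.

Stage $j$ therefore has at most $1+q\ell_{j-1}\le\ell_j-\ell_{j-1}$ rounds. It follows that stages $j,\dots,0$ together have at most $\ell_j$ rounds. It also follows that every stream considered, including those that test for a detour, has at most $\ell_m<N'$ rounds. So the safe regions are always defined.

Let $\mu_j$ be the center of $Z_j$ at the end of stage $j$. Choose a \emph{label} $g_j\in(c\gamma_j\Lambda)^k$ with $\|g_j-\mu_j\|\le c\gamma_j$. Then
\begin{equation}\label{eq:label}
x_j\in g_j+3c\gamma_jK .
\end{equation}

We will choose $x_m$ so that all integer points of $x_m+\gamma_mK$ lie in $X$, and each $x_{j-1}$ as an integer point of $x_j+\frac12\gamma_jK$. The sets $x_j+\gamma_jK$ are then nested, so all rounds from stage $j$ onwards lie in $X\cap(x_j+\gamma_jK)$.

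\begin{lemma}\label{lem:bm}
Let $\gamma\ge4\sqrt d$ and $\emptyset\ne Y\subseteq\Z^{kd}\cap(g+3c\gamma K)$. Then $Y'=\Z^{kd}\cap(Y+\frac12\gamma K)$ satisfies $|Y'|\ge e^{kd/(17c)}|Y|$.
\end{lemma}
\begin{proof}
Let $D=kd$ and $Q=[-\frac12,\frac12]^D$, so that $Q\subseteq\frac18\gamma K$. Rounding a point of $Y+Q+\frac14\gamma K$ to a nearest integer point gives a point of $Y'$. This set therefore has volume at most $|Y'|$. The set $Y+Q$ has volume $|Y|$, and the Brunn--Minkowski inequality gives
\[
|Y'|^{1/D}\ge|Y|^{1/D}+\tfrac14\gamma\,\mathrm{vol}(K)^{1/D}.
\]
Since $Y+Q\subseteq g+4c\gamma K$, we have $|Y|^{1/D}\le4c\gamma\,\mathrm{vol}(K)^{1/D}$. Hence $|Y'|/|Y|\ge(1+1/(16c))^D\ge e^{D/(17c)}$.\qed
\end{proof}

\begin{lemma}\label{lem:many}
There is a family of at least $(\Delta/(8k))^{kd}\,e^{kdm/(17c)}$ hard streams whose tuples $(g_m,\dots,g_1,x_0)$ are pairwise different.
\end{lemma}
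\begin{proof}
We build families $H_m,\dots,H_0$. A stream in $H_j$ ends with the round $x_j$, and the tuples $(g_m,\dots,g_{j+1},x_j)$ are pairwise different. For $H_m$ we take all permitted rounds $x_m$. As $\gamma_m\le L/4$, there are at least $(L/2)^{kd}\ge(\Delta/(8k))^{kd}$ of them.

Given $H_j$, complete stage $j$ in each stream, and group the streams by $(g_m,\dots,g_j)$. In one group the points $x_j$ are distinct. By~\eqref{eq:label}, they form a set $Y$ to which Lemma~\ref{lem:bm} applies with $\gamma=\gamma_j$. For each $y\in Y'$, pick one stream of the group with $\|x_j-y\|\le\gamma_j/2$, append the round $x_{j-1}=y$, and put the result in $H_{j-1}$. The new tuples are pairwise different, and $|H_{j-1}|\ge e^{kd/(17c)}|H_j|$.\qed
\end{proof}

\begin{lemma}\label{lem:few}
At most $\bigl((4\kappa)^k e^{kd/(34c)}\bigr)^m$ streams of this family have the same numbers $s_m,\dots,s_0$ and lead to the same final state.
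\end{lemma}
\begin{proof}
All these streams have the same $x_0$. Indeed, suppose that two of them end with $x_0\ne x_0'$, and continue both by repeating $x_0$. Then $W(s_0)$ has radius zero in one stream and positive radius in the other, but the algorithm reports the same number.

Fix $j\ge1$. All these streams have the same set $Z_j$ after their last round. Let $\nu$ be its center. In each stream, at most $\ell_{j-1}$ rounds follow stage $j$, and they lie in $x_j+\gamma_jK$. They do not form a detour, so Lemma~\ref{lem:meb} gives
\[
\sum_{i=1}^k|\mu_j^i-\nu^i|^2\le k\eta^2\gamma_j^2 .
\]
The integers $a_i=\lfloor|\mu_j^i-\nu^i|/(\eta\gamma_j)\rfloor$ therefore have sum at most $k$. There are at most $\binom{2k}{k}\le4^k$ such vectors $(a_i)$.

Given this vector, $g_j^i$ is a point of $c\gamma_j\Lambda$ within $c\gamma_j(1+(a_i+1)\eta/c)$ of $\nu^i$. By Lemma~\ref{lem:net}, the number of possible labels $g_j$ is at most
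\[
\prod_{i=1}^k\kappa\bigl(1+(a_i+1)\eta/c\bigr)^d\le\kappa^ke^{2\eta kd/c}=\kappa^ke^{kd/(34c)} .
\]
A stream of the family is determined by $x_0$ and its $m$ labels, which proves the bound.\qed
\end{proof}

\begin{theorem}\label{thm:lower}
If $c\ge1$ and $m$ satisfies~\eqref{eq:m}, every $c$-estimator keeps at least
\[
kd\log\frac{\Delta}{8k}+\frac{kdm}{34c}-O\bigl(m(k\log 2d+\log N)\bigr)
\]
bits.
\end{theorem}
\begin{proof}
Since $s_m=1$, there are at most $N^m$ choices for the numbers $s_j$. Each choice fixes the final time and so allows at most $2^S$ final states. Lemmas~\ref{lem:many} and~\ref{lem:few} give
\[
2^SN^m(4\kappa)^{km}e^{kdm/(34c)}\ge(\Delta/(8k))^{kd}e^{kdm/(17c)} .
\]
Take logarithms.\qed
\end{proof}

Together with the two algorithms, this gives our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $A$ with the following property. Suppose that
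\[
c\ge6,\qquad\Delta\ge(ckd)^{Ac},\qquad N\ge\Delta^{A\log c},\qquad d\ge Ac\log N .
\]
Then the smallest number of bits kept by a $c$-approximation for Euclidean $k$-center over sliding windows is
\[
\bigl(1+\Theta(1/c)\bigr)\,kd\log\Delta ,
\]
with absolute implied constants. The same holds for $c$-estimators.
\end{theorem}
\begin{proof}
Under these conditions $w=O(\log N)$. The terms $kd\log(8k)$, $kd\log(cd)$ and $kw\log\Delta$ are all $O(kd\log\Delta/(Ac))$. For large $A$, the value $m=\lfloor\frac12\log\Delta\rfloor$ satisfies~\eqref{eq:m}, and Theorem~\ref{thm:lower} gives the lower bound.

For $c\ge c_0$, the upper bound is Theorem~\ref{thm:succinct}. For $6\le c<c_0$, a bound of $O(kd\log\Delta)$ suffices. It follows from Theorem~\ref{thm:compress} with $\beta=2+2\sqrt3$ and $\eps=1/2$.\qed
\end{proof}

For fixed $c$ and $k$, the conditions hold for all large $d$, with $\Delta$ and $N$ suitable polynomials in $d$. We do not know the second term for much shorter windows.

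\section{Low Dimension and Coresets}
\label{sec:low}

Two questions remain. In low dimension, most of the space in Theorem~\ref{thm:compress} goes to time stamps, and one may ask whether they are needed. One may also ask whether the coreset of~\cite{kim} can be compressed without rounding. The following theorem answers both. Its proof is in Appendix~A.

\begin{theorem}\label{thm:low}
Let $c\ge1$ be a constant, $\Delta\ge(8ck)^3$ and $N\ge(4k\log\Delta)^2$.\\
a) Every $c$-estimator keeps $\Omega(k\log\Delta\,(d+\log N))$ bits. For $c\ge6$, a $c$-approximation attains this bound.\\
b) Let $k\ge2$. An algorithm that reports a set of alive points, of any size, such that every alive point is within $c\rst$ of this set, keeps $\Omega(kd\log^2\Delta)$ bits.
\end{theorem}

For fixed $\eps$, $k\ge2$ and $d\ge\log N$, Kim's algorithm thus uses the optimal number of bits for its coreset, up to a constant factor. The $k$-center solution for which the coreset is built can be maintained in a $\Theta(1/\log\Delta)$ fraction of that space.

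\begin{thebibliography}{99}

\bibitem{bmz}
M.~de Berg, M.~Monemizadeh, and Y.~Zhong.
$k$-center clustering with outliers in the sliding-window model.
arXiv:2109.11853, 2021.

\bibitem{blank}
L.~Blank, S.~Cabello, M.~Hajiaghayi, R.~Krauthgamer, S.~Mahabadi, A.~Nusser, J.~M. Phillips, and J.~Sauer.
The expiration streaming model: Diameter, $k$-center, counting, sampling, and friends.
arXiv:2509.07587, 2025.

\bibitem{ccfm}
M.~Charikar, C.~Chekuri, T.~Feder, and R.~Motwani.
Incremental clustering and dynamic information retrieval.
{\em SIAM J. Comput.}, 33(6):1417--1440, 2004.

\bibitem{css}
V.~Cohen-Addad, C.~Schwiegelshohn, and C.~Sohler.
Diameter and $k$-center in sliding windows.
In {\em Proc. ICALP}, 2016.

\bibitem{er}
P.~Erd\H{o}s and C.~A. Rogers.
Covering space with convex bodies.
{\em Acta Arith.}, 7:281--285, 1962.

\bibitem{fkz}
J.~Feigenbaum, S.~Kannan, and J.~Zhang.
Computing diameter in the streaming and sliding-window models.
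{\em Algorithmica}, 41(1):25--41, 2004.

\bibitem{filtser}
A.~Filtser.
Scattering and sparse partitions, and their applications.
In {\em Proc. ICALP}, 2020.

\bibitem{ghm-ball}
J.~Giliberti, M.~Hajiaghayi, and M.~Monemizadeh.
Minimum enclosing balls in high dimensions: Optimal approximation across models.
arXiv:2612.12054, 2026.

\bibitem{ghm-k}
J.~Giliberti, M.~Hajiaghayi, and M.~Monemizadeh.
Optimal bounds for sliding-window $k$-center.
arXiv:2612.12019, 2026.

\bibitem{guha}
S.~Guha.
Tight results for clustering and summarizing data streams.
In {\em Proc. ICDT}, pages 268--275, 2009.

\bibitem{iw}
P.~Indyk and T.~Wagner.
Optimal (Euclidean) metric compression.
{\em SIAM J. Comput.}, 51(3), 2022.

\bibitem{kim}
S.-S. Kim.
Computing Euclidean $k$-center over sliding windows.
arXiv:2001.01035, 2020.

\bibitem{mk}
R.~M. McCutchen and S.~Khuller.
Streaming algorithms for $k$-center clustering with outliers and with anonymity.
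In {\em Proc. APPROX}, pages 165--178, 2008.

\bibitem{ppp}
P.~Pellizzoni, A.~Pietracaprina, and G.~Pucci.
Adaptive $k$-center and diameter estimation in sliding windows.
{\em Int. J. Data Sci. Anal.}, 2022.

\bibitem{rogers}
C.~A. Rogers.
Covering a sphere with spheres.
{\em Mathematika}, 10:157--164, 1963.

\bibitem{wwxz}
L.~Wang, D.~P. Woodruff, S.~Xie, and S.~Zhou.
Space-optimal streaming algorithms via efficient encodings.
arXiv:2611.40650, 2026.

\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:low}}

We use the boxes $X_1,\dots,X_k$ of side $L$ from Section~\ref{sec:lower}. Let $\mathbf 1=(1,\dots,1)$, and let $z_i=((2i-2)L+1)\mathbf 1$ be the lowest corner of $X_i$. Put $G=\lceil2c\rceil+2$, and let $m$ be the largest integer with $2G^m\le L$. Since $L/2\ge\Delta^{2/3}\ge G^2$, we have $2\le m\le\log\Delta$ and $m=\Omega(\log\Delta)$.

\medskip\noindent
\textbf{Part a).}
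The upper bound is Theorem~\ref{thm:compress}, since $w=O(d+\log N)$. Different first rounds $x\in X$ lead to different states, by the first paragraph of the proof of Lemma~\ref{lem:few}. This gives $kd\log L=\Omega(kd\log\Delta)$ bits.

The remaining term extends the bound of~\cite{fkz} to $k$ centers. Let $h=\lceil k/2\rceil$ and $T=\lfloor N/(2hm)\rfloor\ge\sqrt N$. The stream consists of slots $(j,i)$ of $T$ arrivals each, for $j=m,\dots,1$ and, within each $j$, for $i=1,\dots,h$. Slot $(j,i)$ contains the outlier $z_i+G^j\mathbf 1$ at one position of our choice, and $z_1$ at all other positions. We show that these $T^{hm}$ streams lead to different states.

Suppose that two streams place the outlier of slot $(j,i)$ at times $t<t'$. Continue both with $z_1,\dots,z_{k-h+i}$, and then with copies of $z_1$ until the window begins at time $t'$. This window contains all these corners, since $hmT+k\le N$. They include $z_1,\dots,z_h$, since $k-h+i\ge h$.

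In the first stream, the window has $k-h+i$ corners and $h-i$ outliers of scale $j$. Every other point is within $G^{j-1}\sqrt d$ of one of the corners, so $\rst\le G^{j-1}\sqrt d$. In the second stream there is one more outlier of scale $j$. This gives $k+1$ points at pairwise distance at least $G^j\sqrt d$, so $\rst\ge G^j\sqrt d/2>cG^{j-1}\sqrt d$. No report is correct for both windows. Hence the algorithm keeps at least $hm\log T=\Omega(k\log\Delta\log N)$ bits.

\medskip\noindent
\textbf{Part b).}
Let $h=\lfloor k/2\rfloor$. For $j=m,\dots,1$ and, within each $j$, for $i=1,\dots,h$, insert
\[
o_{j,i}=z_i+G^j\mathbf 1+v_{j,i},\qquad v_{j,i}\in\{0,\dots,G^{j-1}-1\}^d,
\]
where the vectors $v_{j,i}$ are arbitrary. These are $hm\le N$ points, and $o_{j,i}\in X_i$. We recover all of them from the resulting state.

Insert copies of $z_1$ until the window is full and begins with $o_{j,1}$. Apart from $o_{j,1},\dots,o_{j,h}$, every alive point lies in one of the $h$ cubes $z_i+[0,2G^{j-1}]^d$. Since $2h\le k$, we have $\rst\le G^{j-1}\sqrt d$. The distance from $o_{j,i}$ to every other alive point is at least $(G-2)G^{j-1}\sqrt d>c\rst$. So the algorithm must report $o_{j,i}$, and we recognize it as the only reported point in $z_i+[G^j,2G^j)^d$.

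The state therefore determines all the vectors $v_{j,i}$, and the algorithm keeps at least
\[
hd\sum_{j=1}^m(j-1)\log G=\Omega(kd\log^2\Delta)
\]
bits.\qed

\end{document}
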